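\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\nR}{\mathbb{R}}

\begin{document}
\title{A Short Stability Proof for the Persistence Scale-Space Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The persistence scale-space kernel of Reininghaus, Huber, Bauer and Kwitt
makes persistence diagrams accessible to kernel-based learning. Its main
guarantee, stability with respect to the 1-Wasserstein distance, was derived
from an exact formula for the distance between two Gaussians. In this work,
we show that the formula is not needed. The squared kernel distance is a sum
of increments of one scalar function along a matching, and a single use of
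the Cauchy--Schwarz inequality bounds the slope of that function. Stability
follows without evaluating any integral. The variance of a normal
distribution then gives the Lipschitz constant $1/(\sigma\sqrt{8\pi})$, which
the original proof announces but misses by a factor of $\sqrt2$. We also show
that this constant is optimal.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Persistent homology describes the shape of data by a finite multiset of
points in the plane, its \textit{persistence diagram}. Before diagrams can be
passed to a support vector machine, they have to be mapped to a Hilbert
space, and such a map is useful for noisy data only if it sends nearby
diagrams to nearby vectors.

Reininghaus et al.~\cite{Reininghaus15} place a unit of heat at each point of
a diagram and let it diffuse for a time $\sigma$, with the diagonal held at
temperature zero. The resulting temperature defines a feature map
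$\Phi_\sigma$ and a kernel $k_\sigma$. Their main result
\cite[Theorem~2]{Reininghaus15} states that $\Phi_\sigma$ is Lipschitz
continuous for the 1-Wasserstein distance.

\textbf{Contribution.} We give a simpler, self-contained proof of this
theorem, for all finite diagrams and all $\sigma>0$. The idea is to let the
\textit{difference} of two feature vectors diffuse once more. This produces a
function $h$ whose slope is at most a constant times the kernel distance $d$,
and whose increments along any matching add up to $d^2$. Dividing by $d$
proves the theorem. The argument yields the optimal constant, and it does not
depend on the formula of the Gaussian.

\section{Related work}
\label{section:relatedwork}

Stability proofs for feature maps that sum over the points of a diagram fall
into two groups. Those in the first group estimate the distance between the
features of two \textit{single points} and then use the triangle inequality.
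Those in the second group work with scalar \textit{test functions}.

The proof in \cite{Reininghaus15} belongs to the first group; we compare it
with ours in Sec.~\ref{subsection:comparison}. The same pattern is followed
by Kusano et al.~\cite{Kusano16} for weighted Gaussian kernels and by Adams
et al.~\cite{Adams17} for persistence images, where gradient bounds already
play a role. Divol and Polonik~\cite{Divol18} and Skraba and
Turner~\cite{Skraba20} treat general linear representations. Their results
take the estimate for single points as a hypothesis, so for $k_\sigma$ that
estimate still has to be proved.

The second group rests on the easy half of Kantorovich--Rubinstein duality:
summing a Lipschitz function that vanishes on the diagonal over a diagram is
a stable operation. For this principle, see Divol and Lacombe~\cite{Divol21}
and Bubenik and Elchesen~\cite{Bubenik19}.

Closest to our argument are the comparisons between kernel distances and
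Wasserstein distances of probability measures, by Sriperumbudur et
al.~\cite{Sriperumbudur10} and by Vayer and Gribonval
\cite[Sec.~2.1]{Vayer23}. The latter show that a Wasserstein bound is
equivalent to a uniform Lipschitz bound on the unit ball of the reproducing
kernel Hilbert space. For translation-invariant kernels they express the
constant through the Hessian of the kernel; see also \cite{Reverdi26}.
Stability of $k_\sigma$ could be deduced from their result by mirroring and
normalizing the diagrams, but the analytic work would then lie in the
citation. We borrow the dual point of view from this literature. In
particular, our $h$ is, up to normalization, the \textit{witness function} of
Gretton et al.~\cite{Gretton12}. None of the cited theorems is used below.

\section{Background}
\label{section:background}

We adopt the conventions of \cite{Reininghaus15}.

\paragraph{Persistence diagrams.}
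Let $\Omega=\{x\in\nR^2\colon x_2\ge x_1\}$, so that $\partial\Omega$ is the
diagonal. A \emph{persistence diagram} is a finite multiset of points of
$\Omega\setminus\partial\Omega$, and $\mathcal D$ is the set of all diagrams.
The mirror image of $x=(x_1,x_2)$ is $\overline x=(x_2,x_1)$.

\paragraph{Wasserstein distance.}
Add all points of the diagonal, with countably infinite multiplicity, to
$F,G\in\mathcal D$. Then $d_{W,1}(F,G)$ is the infimum of
$\sum_p\|p-\gamma(p)\|_\infty$ over all bijections $\gamma$ between the
augmented diagrams. Pairs of two diagonal points can be discarded, so
\begin{equation}
d_{W,1}(F,G)=\inf\sum_{i=1}^n\|p_i-q_i\|_\infty .
\label{eq:wasserstein}
\end{equation}
Here the infimum runs over all \emph{matchings}, that is, finite lists of
pairs $(p_i,q_i)$ in which the $p_i$ enumerate $F$ and the $q_i$ enumerate
$G$, each together with some points of the diagonal.

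\paragraph{Kernels.}
A map $\Phi$ from $\mathcal D$ to a Hilbert space defines the positive
definite kernel $k(F,G)=\langle\Phi(F),\Phi(G)\rangle$ and the distance
$d_k(F,G)=\|\Phi(F)-\Phi(G)\|$. The kernel is \emph{$1$-Wasserstein stable}
if $d_k\le C\,d_{W,1}$ for some constant $C$.

\section{The persistence scale-space kernel}
\label{section:kernel}

In this section we
\begin{compactenum}[1)]
\item recall the construction of $k_\sigma$,
\item prove that it is stable, and
\item show that our constant cannot be lowered.
\end{compactenum}

\begin{definition}[Reininghaus et al.~\cite{Reininghaus15}]
For $D\in\mathcal D$ and $\sigma>0$, let $\Phi_\sigma(D)\in L_2(\Omega)$ be
the solution at time $\sigma$ of the heat equation $\partial_tu=\Delta_xu$ on
$\Omega$, with boundary value $0$ and initial value $\sum_{p\in D}\delta_p$.
The persistence scale-space kernel is
\[
k_\sigma(F,G)=\langle\Phi_\sigma(F),\Phi_\sigma(G)\rangle_{L_2(\Omega)} .
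\]
\end{definition}

As in \cite{Reininghaus15}, the solution is the one given by the classical
method of images. Put
\[
N(x)=\frac1{4\pi\sigma}\,e^{-\frac{\|x\|_2^2}{4\sigma}},\qquad
N_p(x)=N(x-p).
\]
Then $\Phi_\sigma(D)$ is the restriction to $\Omega$ of
\begin{equation}
u_D=\sum_{p\in D}\,(N_p-N_{\overline p}).
\label{eq:images}
\end{equation}
Indeed, with $\sigma$ as time, $N_p$ is the fundamental solution starting at
$\delta_p$, the sources $\overline p$ lie outside $\Omega$, and
$N_p=N_{\overline p}$ on $\partial\Omega$. Adding diagonal points to $D$
leaves \eqref{eq:images} unchanged. Since
$N_p(\overline x)=N_{\overline p}(x)$, the function $u_D$ is \emph{odd}:
$u_D(\overline x)=-u_D(x)$.

Because $N$ is radial, its derivatives $\partial_eN$ in all Euclidean unit
directions $e$ have the same norm in $L_2(\nR^2)$, which we call $c$.
Stability only requires $c<\infty$. The value of $c$ is read off from the
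variance $\sigma$ of a normal distribution:
\begin{equation}
c^2=\frac1{32\pi\sigma^3}\int_{\nR^2}x_1^2\,
\frac{e^{-\frac{\|x\|_2^2}{2\sigma}}}{2\pi\sigma}\,dx
=\frac1{32\pi\sigma^2}.
\label{eq:c}
\end{equation}
Thus $2c=1/(\sigma\sqrt{8\pi})$.

\begin{theorem}
\label{thm:stability}
For all $\sigma>0$ and $F,G\in\mathcal D$,
\[
\|\Phi_\sigma(F)-\Phi_\sigma(G)\|_{L_2(\Omega)}
\le\frac1{\sigma\sqrt{8\pi}}\,d_{W,1}(F,G).
\]
In particular, $k_\sigma$ is $1$-Wasserstein stable.
\end{theorem}

\begin{proof}
Let $w=u_F-u_G$ and $d=\|w\|_{L_2(\Omega)}$; we may assume $d>0$. Since $w$
is odd, $\|w\|_{L_2(\nR^2)}=\sqrt2\,d$ and
\[
h(p):=\int_\Omega(N_p-N_{\overline p})\,w\,dx=\int_{\nR^2}N_p\,w\,dx .
\]
We can differentiate under the last integral, as $\nabla N$ is bounded and
$w$ is integrable. By Cauchy--Schwarz, $|\partial_eh|\le c\cdot\sqrt2\,d$
everywhere, for every unit vector $e$. Hence, for any matching $(p_i,q_i)$,
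expanding one factor of $w^2$ by \eqref{eq:images} gives
\begin{align*}
d^2&=\sum_i\bigl(h(p_i)-h(q_i)\bigr)\\
&\le\sqrt2\,cd\sum_i\|p_i-q_i\|_2
\le2cd\sum_i\|p_i-q_i\|_\infty .
\end{align*}
Divide by $d$ and take the infimum in \eqref{eq:wasserstein}.
\end{proof}

It is known that $d_{W,1}$ cannot be replaced here by a $p$-Wasserstein
distance with $p>1$ \cite[Theorem~3]{Reininghaus15}. This leaves the question
of whether the constant can be improved. A single point emerging from the
diagonal shows that it cannot.

\begin{theorem}
\label{thm:sharp}
For every $\sigma>0$, the constant in Theorem~\ref{thm:stability} is optimal.
\end{theorem}

\begin{proof}
Let $v=(-1,1)$ and $F_\epsilon=\{\epsilon v\}$ with $\epsilon>0$, so that
$d_{W,1}(F_\epsilon,\emptyset)=\epsilon$. As $\epsilon\to0$, the odd
functions
\[
u_{F_\epsilon}/\epsilon=(N_{\epsilon v}-N_{-\epsilon v})/\epsilon
\]
converge pointwise to $-2\,v\cdot\nabla N$. This limit has norm $2\sqrt2\,c$
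in $L_2(\nR^2)$ and, being odd, norm $2c$ in $L_2(\Omega)$. By Fatou's lemma,
\[
\liminf_{\epsilon\to0}
\frac{d_{k_\sigma}(F_\epsilon,\emptyset)}{d_{W,1}(F_\epsilon,\emptyset)}
\ge2c=\frac1{\sigma\sqrt{8\pi}}. \qedhere
\]
\end{proof}

\section{Evaluation}
\label{section:evaluation}

We identify the steps that have been removed in
Sec.~\ref{subsection:comparison}, and draw a consequence of their removal in
Sec.~\ref{subsection:profiles}.

\subsection{Comparison to the original proof}
\label{subsection:comparison}

Both proofs start from \eqref{eq:images}. The one in \cite{Reininghaus15}
selects an optimal matching and splits $w$ into pairs of Gaussians by
Minkowski's inequality. It then inserts the identity
\begin{equation}
\|N_p-N_q\|_{L_2(\nR^2)}^2
=\frac1{4\pi\sigma}\Bigl(1-e^{-\frac{\|p-q\|_2^2}{8\sigma}}\Bigr)
\label{eq:overlap}
\end{equation}
and linearizes it with $e^{-\xi}\ge1-\xi$. That proof is itself short once
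\eqref{eq:overlap} is granted. Its computational part is the integral of a
product of two Gaussians with different centers, which is evaluated in
\cite[Appendix~C]{Reininghaus15} by translating, rotating, separating
variables and completing the square.

Our proof never compares two Gaussians. The product integral, the identity
\eqref{eq:overlap}, its linearization and Minkowski's inequality are together
replaced by one Cauchy--Schwarz bound on the slope of $h$. The only
computation left is \eqref{eq:c}, and it serves only to make the constant
explicit.

As for the constant, the proof in the December 2014 version of
\cite{Reininghaus15} sets out to show the inequality of
Theorem~\ref{thm:stability}, but ends with $1/(2\sigma\sqrt\pi)$, which is
larger by a factor of $\sqrt2$. The loss comes from bounding the norm on
$\Omega$ by the norm on $\nR^2$. It can also be repaired within that proof,
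by the oddness that its authors use in their Appendix~C and that we have
taken from there.

\subsection{Other smoothing profiles}
\label{subsection:profiles}

The identity \eqref{eq:overlap} is specific to Gaussians, whereas our
argument uses only symmetry, smoothness and decay.

\begin{corollary}
Let $N$ be any real radial Schwartz function on $\nR^2$, and define $u_D$ by
\eqref{eq:images}. The map $D\mapsto u_D|_\Omega$ from
$(\mathcal D,d_{W,1})$ to $L_2(\Omega)$ is Lipschitz continuous, with optimal
constant $2\,\|\partial_1N\|_{L_2(\nR^2)}$.
\end{corollary}

\begin{proof}
Radial symmetry gives $N_p(\overline x)=N_{\overline p}(x)$ and makes
$c=\|\partial_eN\|_{L_2(\nR^2)}$ independent of $e$. Moreover, $\nabla N$ is
bounded and square integrable, and $u_D\in L_1\cap L_2$. The proofs of
Theorems~\ref{thm:stability} and~\ref{thm:sharp} use nothing else to show
that the optimal constant is $2c$.
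\end{proof}

\section{Conclusion}
\label{section:conclusion}

The persistence scale-space kernel is stable because heat diffusion turns
square-integrable functions into Lipschitz functions. Applying this fact to
the difference of two feature vectors proves the theorem of
\cite{Reininghaus15} in a few lines, with the best possible constant. The
explicit Gaussian formulas remain useful for evaluating the kernel, but its
stability does not depend on them.

\end{document}
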